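# Exact Infinite-Horizon Lot Sizing with Co-Production Is Undecidable Even Without Setup Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lot sizing in deliberated and controlled co-production systems when all setup costs are zero, so that the problem is a linear program. We construct one system with ten products, constant costs, and a demand pattern that repeats every two periods, whose optimal plans simulate a universal Turing machine. The input of the machine is the initial inventory. For this system, deciding whether the optimal cost equals a simple lower bound is P-complete when the horizon is given in unary, EXPTIME-complete when it is given in binary, and undecidable for a discounted infinite horizon. It is also undecidable whether a production line of constant capacity can meet the demand forever from a given inventory. These results concern exact answers; the discounted optimal cost can be approximated to any precision.

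**Keywords:** Co-production; Lot-Sizing; Staircase linear programs; Undecidability; P-completeness.

## 1 Introduction

In a co-production system, one production run yields several products in fixed proportions. The system is *controlled* if the planner selects the proportions from a list of co-production units (CUs), and *deliberated* if every product can also be made alone.

Setup costs are the usual source of difficulty in lot sizing. If they vanish, the other costs are constant, and products are made separately, then it is optimal to produce each net requirement when it falls due. We ask how much difficulty co-production creates on its own. For example, consider a press with a fixed set of dies that runs two shifts a day and receives the same orders every day. Given today's stock, can it fill all orders indefinitely? We show that no algorithm answers this question, even when run lengths are continuous and changeovers are free.

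Wagner and Whitin (1958) solve the single-item problem by dynamic programming, and show when early decisions can be fixed without reference to later periods. Ağralı (2012) gives a polynomial algorithm for co-production with one CU, and Suzanne et al. (2020) study a by-product with limited storage. Öner and Bilgiç (2008) and Vidal-Carreras et al. (2012) look for cyclic schedules under steady demand. Pamuk et al. (2022) introduce the model used here. They prove it strongly NP-hard and raise the prospect of describing its convex hull and adapting dynamic programming methods to it. Their reduction needs setup costs and an unbounded number of products.

With a fixed number of products and no setup costs, the model is a staircase linear program of fixed width. General linear programming is P-hard (Dobkin et al., 1979), but small width often helps. At bounded treewidth, maximum flows have fast parallel algorithms (Hagerup et al., 1998), and linear programs can be solved to high accuracy in nearly linear time (Dong et al., 2021). The hardness results of Orlin (1981) for periodic problems and of Bienstock and Chen (2024) for narrow problems rely on discrete decisions.

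The work closest to our infinite-horizon result comes from program verification and control. It asks whether a system of linear inequalities between consecutive states can be satisfied forever, or can lead to a target. Ben-Amram et al. (2012) prove undecidability for integer states when an irrational coefficient is allowed. Fijalkow et al. (2019) prove reachability undecidable for nonconvex control sets; for polytopes, they show that it is at least as hard as the positivity problem for linear recurrences. Guilmant et al. (2024) decide the existence of an infinite trajectory in two dimensions when the initial state is free. Ben-Amram et al. (2025) survey the area. We know of no earlier undecidability result for a single rational polyhedron and real states, and of no earlier P-hardness result for linear programs of bounded width.

Our contributions are as follows:

i) We give one ten-product system, with no setup costs and demand of period two, for which exact planning from a given inventory is P-complete, EXPTIME-complete or undecidable, according to how the horizon is specified (Theorem 1).

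ii) We show that six products suffice for P-completeness and for PSPACE-hardness when the CUs are part of the input (Theorem 2).

iii) We show that, over a discounted infinite horizon, it is undecidable whether a given first-period decision is optimal, even when the optimal cost is known (Corollary 1).

iv) We deduce that termination from a given state is undecidable for a linear-constraint loop in four real variables, and that linear programming is P-complete at bounded bandwidth (Corollary 2).

We encode machines by piecewise affine maps, following Moore (1990) and Koiran et al. (1994). The obstacle is that a linear program can blend the pieces of such a map. To prevent this, we store each number together with its square. Any use of a wrong piece then leaves a negative "variance", which later steps magnify until it makes the plan infeasible. The lifting uses the polar form of a quadratic (Ramshaw, 1989). It was suggested by the sparse polytopes with exponentially large planar shadows of Goldfarb (1994) and Gärtner et al. (2013).

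Section 2 defines the problem and states the theorems. Section 3 reformulates it as a path problem in a polytope. Section 4 constructs a polytope that simulates a machine, and Section 5 derives the complexity results. Section 6 concludes.

## 2 Problem Description and Mathematical Model

Let $J$ be the set of products and $I$ the set of CUs. One unit of CU $i$ yields $\alpha_i^j\ge 0$ units of product $j$ and costs $c^i$. Product $j$ has demand $d_t^j$ in period $t$, holding cost $h^j$ and initial inventory $s_0^j$. The variables are the production amounts $x_t^i$ and the inventories $s_t^j$. With zero setup costs and a fixed rational discount factor $\gamma\in(0,1]$, the model is

$$\text{minimize}\quad \sum_{t=1}^{T}\gamma^t\Big(\sum_{i\in I}c^ix_t^i+\sum_{j\in J}h^js_t^j\Big)\tag{1}$$

$$\text{subject to}\quad s_{t-1}^j+\sum_{i\in I}\alpha_i^jx_t^i-s_t^j=d_t^j\qquad\forall t,j,\tag{2}$$

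$$x_t^i\ge0,\quad s_t^j\ge0\qquad\forall t,i,j.\tag{3}$$

A *plan* is a solution of (2)–(3). For $\gamma=1$, this is the problem of Pamuk et al. (2022) with zero setup costs and an initial inventory. We allow $T=\infty$, in which case we take $\gamma<1$.

Our instances have a special form. Let $k\ge3$, let $\Delta=\{p\in\mathbb R^k_{\ge0}:\sum_l p_l=1\}$, and let $\mathcal G$ be a finite set of rational pairs $(p,p')\in\Delta\times\Delta$. The *alternating system* of $\mathcal G$ is defined as follows.

- There are two families, $A$ and $B$, of $k$ products each.
- One unit of every $A$-product is demanded in each odd period, and one unit of every $B$-product in each even period. There is no other demand.
- Each $(p,p')\in\mathcal G$ gives two *joint* CUs of zero cost. The *odd* CU yields the vector $\mathbf 1-p$ of $A$-products and $p'$ of $B$-products. The *even* CU yields $p'$ of $A$-products and $\mathbf 1-p$ of $B$-products. Both may be used in every period.
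- Every product can be made alone at cost 1 per unit, and every holding cost is 1.

The initial inventory is a rational vector $\sigma\in\Delta$ of $A$-products. Since $\sigma\le\mathbf 1$, one may instead start with no inventory and subtract $\sigma$ from the first demand.

We will see that every plan costs at least $L_T=\sum_{t=1}^T\gamma^t$. We consider two decision problems.

**D-COST.** Given $\sigma$ and $T$, is there a plan of cost at most $L_T$?

**D-CAP.** Given $\sigma$ and $T$, is there a plan that uses only joint CUs and has $\sum_i x_t^i\le1$ in every period?

**Theorem 1.** *There is a fixed alternating system with ten products for which D-COST and D-CAP are*

*(a) P-complete under logarithmic-space reductions when $T$ is given in unary;*

*(b) EXPTIME-complete when $T$ is given in binary;*

*(c) undecidable, and in fact $\Pi_1^0$-complete, when $T=\infty$.*

By (a), there is no efficient parallel algorithm unless $\mathrm{NC}=\mathrm P$. By (b) and the time hierarchy theorem, no algorithm runs in time polynomial in $\log T$ and the length of $\sigma$.

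**Theorem 2.** *For alternating systems with six products, with $\mathcal G$ part of the input, D-COST and D-CAP are P-complete when $T$ is given in unary. They are PSPACE-hard when $T$ is given in binary or is infinite.*

## 3 A Path Formulation and Its Equivalence

Let $R$ be a set of pairs of points. A *path of length $T$* in $R$ is a sequence $\sigma_0,\dots,\sigma_T$ with $(\sigma_{t-1},\sigma_t)\in R$ for all $t$. Infinite paths are defined in the same way.

**Proposition 1.** *In the alternating system of $\mathcal G$, every plan costs at least $L_T$. For finite or infinite $T$, the following are equivalent:*

*(i) D-COST has answer yes;*

*(ii) D-CAP has answer yes;*

*(iii) $\operatorname{conv}\mathcal G$ has a path of length $T$ starting at $\sigma$.*

*Proof.* Fix a plan. Let $S_t$ be the total inventory at the end of period $t$, so that $S_0=1$. In period $t$, let $X_t$ be the total amount of joint CUs, $X_t^-$ the amount of those whose parity differs from that of $t$, and $\rho_t$ the total amount made alone. Every joint CU yields $k$ units in total, so

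$$S_t=S_{t-1}+kX_t+\rho_t-k.\tag{4}$$

Call the family demanded in period $t$ the *due* family, and let $E_t$ be its total inventory at the end of that period. A joint CU supplies it with $k-1$ units if the parities agree, and with one unit otherwise. Hence

$$E_t\le S_{t-1}+(k-1)X_t-(k-2)X_t^-+\rho_t-k .$$

Define $\Lambda_t=(k-1)(S_t-1)+(S_{t-1}-1)+\rho_t$. By (4),

$$\Lambda_t=k\big(S_{t-1}+(k-1)X_t+\rho_t-k\big)\ \ge\ k\big(E_t+(k-2)X_t^-\big)\ \ge\ 0.\tag{5}$$

Choose weights satisfying $(k-1)\pi_t+\pi_{t+1}=\gamma^t$. For finite $T$, define them backwards from $\pi_{T+1}=0$. For $T=\infty$, take $\pi_t=\gamma^t/(k-1+\gamma)$. In both cases $0<\pi_t<\gamma^t$ for every period $t$, and

$$\text{cost}-L_T=\sum_t\gamma^t(S_t-1+\rho_t)=\sum_t\pi_t\Lambda_t+\sum_t(\gamma^t-\pi_t)\rho_t\ \ge 0.\tag{6}$$

For $T=\infty$ it is enough to consider plans of finite cost, for which all these series converge absolutely. This proves the lower bound.

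A plan as in (i) has $\Lambda_t=\rho_t=0$ for all $t$, by (6). So does a plan as in (ii): there (4) gives $S_t\le1$ for all $t$, hence $\Lambda_t\le0$, and (5) gives equality.

Suppose, then, that $\Lambda_t=\rho_t=0$ for all $t$. Induction gives $S_t=1$. Now (4) gives $X_t=1$, and (5) gives $E_t=X_t^-=0$. Thus the inventory at the end of period $t$ is a vector $\sigma_t\in\Delta$ held entirely in the family due next. The production amounts of period $t$ are convex weights $x_{p,p'}$ on $\mathcal G$. The balance equations of the two families read

$$\sigma_{t-1}+\sum x_{p,p'}(\mathbf 1-p)=\mathbf 1,\qquad \sigma_t=\sum x_{p,p'}\,p'.$$

These say that $(\sigma_{t-1},\sigma_t)=\sum x_{p,p'}(p,p')$, which proves (iii).

Conversely, write each step of a path as a convex combination of $\mathcal G$, and produce the CUs of matching parity in those amounts. The same equations show that this is a plan with $S_t=X_t=1$ and $\rho_t=0$. It satisfies (i) and (ii). □

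## 4 Simulating a Machine by a Polytope

### 4.1 Sweep Machines

A *sweep machine* has states $0,\dots,K-1$ and symbols $1,\dots,n$. A configuration $(q,u,v)$ consists of a state, an unread word and a written word. We denote the empty word by $\varepsilon$. There are two kinds of rules.

- Every state $q$ and symbol $a$ have one *reading rule* $(q,au,v)\to(q',u,bv)$, where the state $q'$ and the symbol $b$ depend on $(q,a)$.
- Every state $q$ has at most one *turning rule* $(q,\varepsilon,v)\to(q',bv,\varepsilon)$, where $q'$ and $b$ depend on $q$.

A *sweep* consumes the unread word. The machine then turns, or stops if its state has no turning rule. In particular, it can stop only at the end of a sweep.

**Lemma 1.** *For every deterministic one-tape Turing machine $M$ there is a sweep machine with the following property. Let $\hat w$ be a nonempty input $w$ whose first symbol is marked with the initial state of $M$. From $(0,\hat w,\varepsilon)$, the sweep machine stops within $O((N+|w|)^2)$ steps if $M$ accepts $w$ in $N$ steps. It runs forever if $M$ does not accept $w$.*

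*Proof.* We may assume that $M$ moves its head at every step and halts only by accepting. The symbols of the sweep machine are tape symbols, possibly marked with a state of $M$.

Each sweep copies the tape and reverses its order. The state records the direction of the sweep, and each turn adds a blank at the end just reached. If the marked cell calls for a move in the direction of the sweep, the machine writes the new symbol and carries the new mark to the next symbol it writes. If the move is in the other direction, it copies the cell unchanged. On reading an accepting mark, it enters a state that copies symbols and has no turning rule.

Any two consecutive sweeps perform a move of $M$ or detect acceptance, and each turn adds one cell. The bound follows. □

### 4.2 The Polytope

By adding unused symbols, assume that $n+1$ is a power of two. Let $g\ge K+3$ be a power of two, and let $\beta=g(n+1)$. Encode words by

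$$\langle\varepsilon\rangle=0,\qquad \langle au\rangle=\frac{ga+\langle u\rangle}{\beta}.$$

Then $0\le\langle u\rangle<1$. The *point* of the configuration $(q,u,v)$ is $(z,\omega)=(q+\langle u\rangle,\langle v\rangle)$. Define the *slots*

$$Z(q,0)=\{q\},\qquad Z(q,a)=\Big[q+\frac{ga}{\beta},\ q+\frac{ga+1}{\beta}\Big]\quad(1\le a\le n).$$

The coordinate $z$ lies in $Z(q,a)$ if $u$ begins with $a$, and in $Z(q,0)$ if $u$ is empty. The slots begin at distinct multiples of $g/\beta$ and have length at most $1/\beta$. Therefore

$$\text{distinct slots are at distance at least }(g-1)/\beta.\tag{7}$$

Each rule $e$ acts on points by an affine map $F_e$ with a rectangular domain $D_e$:

$$\text{reading:}\quad D_e=Z(q,a)\times[0,1],\qquad F_e(z,\omega)=\Big(q'+\beta(z-q)-ga,\ \frac{gb+\omega}{\beta}\Big);$$

$$\text{turning:}\quad D_e=Z(q,0)\times[0,1],\qquad F_e(z,\omega)=\Big(q'+\frac{gb+\omega}{\beta},\ 0\Big).$$

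Both $D_e$ and $F_e(D_e)$ lie in $[0,g-2]\times[0,1]$.

For $P=(z,\omega)$ and $\bar P=(\bar z,\bar\omega)$, put

$$\Phi(P,\bar P)=\Big(\frac{z+\bar z}{2},\ z\bar z,\ \frac{\omega+\bar\omega}{2},\ \omega\bar\omega\Big).$$

This map is affine in each argument. We abbreviate $\Phi(P,P)=(z,z^2,\omega,\omega^2)$ to $\Phi(P)$. The *generators* of rule $e$ are the pairs

$$\big(\Phi(C,\bar C),\ \Phi(F_eC,F_e\bar C)\big),$$

where $C$ and $\bar C$ range independently over the vertices of $D_e$. Let $R\subseteq\mathbb R^4\times\mathbb R^4$ be the convex hull of the generators of all rules.

**Lemma 2.** *Let $P\in D_e$. The pair $(\Phi(P),\xi')$ is a convex combination of generators of $e$ if and only if $\xi'=\Phi(F_eP)$.*

*Proof.* Write $P=\sum_C\lambda_CC$ as a convex combination of vertices. Since $F_e$ is affine and $\Phi$ is affine in each argument, the weights $\lambda_C\lambda_{\bar C}$ give the pair $(\Phi(P),\Phi(F_eP))$.

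For the converse, each coordinate of $F_e$ is an affine function of a single coordinate. Moreover,

$$(rz+s)(r\bar z+s)=r^2z\bar z+2rs\,\frac{z+\bar z}{2}+s^2 .$$

Hence there is an affine map $H_e$ of $\mathbb R^4$ with $\Phi(F_eQ,F_e\bar Q)=H_e\Phi(Q,\bar Q)$ for all $Q,\bar Q\in D_e$. Every convex combination $(\xi,\xi')$ of generators of $e$ therefore satisfies $\xi'=H_e\xi$. Finally, $H_e\Phi(P)=\Phi(F_eP)$. □

### 4.3 Valid Inequalities

It remains to exclude mixtures of different rules. For a real number $\zeta$, define the affine function

$$V_\zeta(\xi)=\xi^{(2)}-2\zeta\,\xi^{(1)}+\zeta^2,$$

where $\xi^{(1)}$ and $\xi^{(2)}$ are the first two coordinates of $\xi$. Then

$$V_\zeta\big(\Phi(P,\bar P)\big)=(z-\zeta)(\bar z-\zeta).\tag{8}$$

Thus $V_\zeta$ resembles a mean squared deviation from $\zeta$, but it can be negative.

**Lemma 3.** *Let $\zeta$ be the first coordinate of the point of a configuration, and let $(\xi,\xi')$ be a generator of a rule $e$.*

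*(a) Suppose that the unread word is nonempty, and let $\zeta'$ be the first coordinate after the machine's next step. If $e$ is the rule used in that step, then $V_{\zeta'}(\xi')=\beta^2V_\zeta(\xi)$. Otherwise,*

$$V_{\zeta'}(\xi')\le\beta^2V_\zeta(\xi)-1 .$$

*(b) Suppose that the unread word is empty. If $e$ is the turning rule of the current state, then $V_\zeta(\xi)=0$. Otherwise $V_\zeta(\xi)>0$.*

*Proof.* A reading rule multiplies differences in the first coordinate by $\beta$. With (8), this gives the equality in (a). The equality in (b) holds because the slot of that turning rule is $\{\zeta\}$.

In the remaining cases, $\zeta$ lies in a slot different from that of $e$. By (7), the two factors in (8) have the same sign and absolute value at least $(g-1)/\beta$. Hence $\beta^2V_\zeta(\xi)\ge(g-1)^2$, which proves (b). In (a), all first coordinates lie in $[0,g-2]$, so

$$V_{\zeta'}(\xi')\le(g-2)^2\le(g-1)^2-1\le\beta^2V_\zeta(\xi)-1.\qquad\square$$

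### 4.4 Exactness of the Simulation

**Proposition 2.** *Let $P_0,P_1,\dots$ be the points of a run of the sweep machine. For finite or infinite $T$, the polytope $R$ has a path of length $T$ from $\Phi(P_0)$ if and only if the machine makes at least $T$ steps. If the run is infinite, then $\Phi(P_0),\Phi(P_1),\dots$ is the only infinite path from $\Phi(P_0)$.*

*Proof.* By Lemma 2, the points $\Phi(P_t)$ form a path for as long as the machine runs.

Now let $\xi_0=\Phi(P_0),\xi_1,\dots$ be a path of length $T$. Suppose that $T=\infty$, or that the machine stops after fewer than $T$ steps. In either case, every sweep of the run ends at a time smaller than $T$. It suffices to show that the machine never stops and that $\xi_t=\Phi(P_t)$ throughout.

Write each pair $(\xi_t,\xi_{t+1})$ as a convex combination of generators. Let $z_t$ be the first coordinate of $P_t$, and put $W_t=V_{z_t}(\xi_t)$.

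Consider a sweep that starts at time $t_0$ and ends at time $t_1$, and assume that $\xi_{t_0}=\Phi(P_{t_0})$. Then $W_{t_0}=0$. For $t_0\le t<t_1$, let $\mu_t\ge0$ be the total weight on rules other than the one that the machine uses at time $t$. Lemma 3(a) gives $W_{t+1}\le\beta^2W_t-\mu_t$, and therefore

$$W_{t_1}\le-\sum_{t=t_0}^{t_1-1}\beta^{2(t_1-1-t)}\mu_t .$$

Since $t_1<T$, the path takes another step from $\xi_{t_1}$. Lemma 3(b), applied to that step, gives $W_{t_1}\ge0$. Consequently every $\mu_t$ is zero and $W_{t_1}=0$.

Because the $\mu_t$ vanish, Lemma 2 gives $\xi_t=\Phi(P_t)$ for $t_0\le t\le t_1$. Because $W_{t_1}=0$, Lemma 3(b) shows that the current state has a turning rule and that this rule carries all the weight at time $t_1$. So the machine turns, and Lemma 2 gives $\xi_{t_1+1}=\Phi(P_{t_1+1})$. Induction over the sweeps completes the proof. □

## 5 Complexity Analysis

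### 5.1 Proofs of the Theorems

*Proof of Theorem 1.* Fix a universal one-tape Turing machine $U$ that simulates every machine with polynomial overhead. Build its sweep machine by Lemma 1, and the polytope $R$ as in Section 4.2. All coordinates of the generators and of the points $\Phi(P)$ lie in $[0,g^2]$. The injective affine map

$$\iota(\xi)=\Big(\frac{\xi}{4g^2},\ 1-\frac{1}{4g^2}\sum_{l=1}^4\xi^{(l)}\Big)$$

sends $[0,g^2]^4$ into $\Delta$ with $k=5$. Let $\mathcal G$ be the image of the set of generators. Its alternating system is fixed and has ten products.

For an input $w$ of $U$, take

$$\sigma=\iota\big(\langle\hat w\rangle,\langle\hat w\rangle^2,0,0\big).$$

Since $\beta$ is a power of two, the binary expansion of $\langle\hat w\rangle$ is a concatenation of symbol codes. Addition and multiplication can be done in logarithmic space, so $\sigma$ is computable in logarithmic space. By Propositions 1 and 2, both problems have answer yes exactly when the sweep machine makes at least $T$ steps from $(0,\hat w,\varepsilon)$.

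For (a), fix a language in P and a polynomial-time machine for its complement. Given a string, let $w$ encode this machine and the string. If the string is in the language, the sweep machine runs forever. Otherwise it stops within a polynomial number of steps. Choosing $T$ above this bound proves P-hardness. For (b), the same reduction applies to a language in EXPTIME, with $T$ a power of two having polynomially many bits.

For membership in both cases, D-CAP is a linear program with $O(T)$ variables and constraints. It can be solved in time polynomial in $T$ and the length of $\sigma$.

For (c), the answer is yes exactly when $U$ does not accept $w$, which proves $\Pi_1^0$-hardness. By compactness, a polytope has an infinite path from $\sigma$ exactly when it has paths of every finite length from $\sigma$. This proves membership in $\Pi_1^0$. □

*Proof of Theorem 2.* Consider a Turing machine that works within $\ell$ cells, with its state marked on the scanned cell and a boundary symbol $\#$ at both ends. The next content of a cell is a function $\varphi$ of its left neighbor, itself and its right neighbor. We let $\varphi$ preserve $\#$ and leave halted configurations unchanged.

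Use a machine with configurations $(q,u)$, where $|u|=\ell$, and rules $(q,au)\to(q',ub)$. Its state holds the last two symbols read. On reading a third, it appends the value of $\varphi$ on the three. There is no rule for reading an accepting mark.

Start it with state $(\#,\#)$ and the initial tape. It then reads the successive tapes of the Turing machine, separated by $\#$. Hence it stops within $(\ell+1)(N+1)$ steps if the Turing machine accepts in $N$ steps, and otherwise runs forever.

Number the states and symbols, and define $g$, $\beta$ and the slots as in Section 4.2. Encode a configuration by the single number $z=q+\langle u\rangle$. A rule acts on its slot $Z(q,a)$ by

$$F(z)=q'+\beta(z-q)-ga+gb\,\beta^{-\ell},$$

with values in $[0,K+1]\subseteq[0,g-2]$. Form generators from the endpoints of the slots, using only the first two coordinates of $\Phi$. As in Lemma 2, a run gives a path. The proof of Lemma 3(a) applies without change to every step of the run.

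Suppose that the machine stops at time $t$. By that lemma, any path of length at least $t$ from $(z_0,z_0^2)$ has $V_{z_t}(\xi_t)\le0$. But the slot of $z_t$ belongs to no rule, so (7) and (8) give $V_{z_t}(\xi)>0$ for every generator $(\xi,\xi')$. The path therefore cannot take another step. So a path of length $T$ exists exactly when the machine makes at least $T$ steps.

Embed $[0,g^2]^2$ affinely in $\Delta$ with $k=3$, and apply Proposition 1. For polynomial $\ell$, the resulting six-product instance is computable in logarithmic space. Apply this construction to a machine for the complement of a language in P or in PSPACE, and choose $T$ above the stopping bound, or infinite. This proves the hardness claims. Membership in P for unary $T$ again follows from linear programming. □

### 5.2 Consequences

A planner often needs only the first decision of a plan. Even that decision cannot be checked for optimality in general.

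**Corollary 1.** *Let $T=\infty$ and $\gamma<1$. There is a fixed alternating system with ten products for which it is undecidable, given $\sigma$ and a rational production vector $x_1$, whether some optimal plan begins with $x_1$. This holds even under the promise that the optimal cost is $L_\infty$.*

*Proof.* Add two states to the sweep machine of $U$. The *idle* state copies symbols and turns forever. The *start* state is entered by no rule and, exceptionally, has two turning rules. Both write a blank; one leads to the idle state and the other to state $0$. Build the system as before. Lemma 3 and Proposition 2 remain valid for runs that avoid the start state, since each slot visited by such a run belongs to at most one rule.

Let $\sigma$ encode the configuration $(\text{start},\varepsilon,\hat w)$. The turn to the idle state gives an infinite path, so the optimal cost is $L_\infty$.

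Let $x_1$ realize the other turn. By the proof of Proposition 1, an optimal plan begins with $x_1$ exactly when there is an infinite path from the resulting inventory. The leading blank does not affect the simulation, so this happens exactly when $U$ does not accept $w$. □

**Corollary 2.**

*(a) There is a fixed rational polytope $R\subseteq\mathbb R^4\times\mathbb R^4$ for which it is undecidable whether an infinite path starts at a given rational point. This holds for real paths and for rational paths.*

*(b) Feasibility of linear inequalities is P-complete even if each inequality involves only eight consecutive variables, and all coefficients and right-hand sides come from a fixed finite set.*

*Proof.* Take the polytope $R$ from the proof of Theorem 1. Part (a) follows from Proposition 2, because the unique infinite path, when it exists, is rational.

For (b), impose the finitely many inequalities defining $R$ on each pair $(\xi_{t-1},\xi_t)$. The starting point is obtained from the origin by $|w|$ maps of the form

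$$\xi\mapsto\Big(\frac{ga+\xi^{(1)}}{\beta},\ \frac{g^2a^2+2ga\,\xi^{(1)}+\xi^{(2)}}{\beta^2},\ 0,\ 0\Big),$$

one for each symbol $a$ of $\hat w$, taken from last to first. Write these maps as equations between further blocks of four variables placed before $\xi_0$. The reduction of Theorem 1(a) now has the stated form. □

### 5.3 Limits of the Results

Undecidability of the capacitated problem needs both varying demand and a prescribed initial inventory. Write $\alpha x$ for the output of a production vector $x$, and let $\mathcal X=\{x\ge0:\sum_ix^i\le1\}$.

**Proposition 3.** *Consider arbitrary CUs, with production restricted to $\mathcal X$ in every period. In each of the following cases, demand can be met forever if and only if $\alpha x\ge\bar d$ for some $x\in\mathcal X$:*

*(a) demand equals $\bar d$ in every period, and a nonnegative initial inventory is given;*

*(b) demand is periodic with mean $\bar d$, and the initial inventory may be chosen freely.*

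*Proof.* Given a plan, average its production over the first $t$ periods. Since inventories are nonnegative, any limit point $x\in\mathcal X$ of these averages satisfies $\alpha x\ge\bar d$. Conversely, produce $x$ in every period. In (b), start with an inventory equal to the demand of one full cycle. □

**Remark.** For a fixed alternating system and fixed $\gamma<1$, the infinite-horizon optimal cost can be approximated efficiently. The $T$-period optimum is a lower bound on it. Some optimal $T$-period plan has lots of size $O(T)$, because a lot can be reduced until it just covers the total demand of all its products. This plan ends with $O(T^2)$ inventory. Continuing it with single-product runs adds $O(T^2\gamma^T)$ to its cost. The error of truncation thus decays exponentially, although no computable choice of $T$ settles D-COST.

## 6 Conclusion

Co-production alone makes exact production planning computationally universal. Ten products, constant linear costs, a given initial inventory and demand of period two suffice. Our instances have no integer variables, so the convex hull of their plans is already described by (2)–(3). The difficulty we identify therefore cannot be removed by a stronger formulation, and it rules out any general finite procedure for exact infinite-horizon planning.

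The construction uses many CUs and depends on exact inventory values. It does not limit methods that tolerate a small error. Questions left open include the least number of products for which the problem is undecidable, and its complexity when every CU yields at most two products.
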